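\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Ren}{\mathit{Ren}}
\newcommand{\Clause}{\mathit{Clause}}
\newcommand{\from}{\leftarrow}
\newcommand{\cut}[1]{{!}_{#1}}
\newcommand{\mk}[1]{{?}_{#1}}
\newcommand{\F}[1]{\mathsf{#1}}

\title{Termination Graphs for Logic Programs with Cut:\\
A Short Proof of a Corrected Soundness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schneider-Kamp, Giesl, Str\"oder, Serebrenik, and Thiemann analyze a logic
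program with cut by building a termination graph and extracting a cut-free
program from it. Their main theorem says that for every proper graph,
termination of the extracted program implies termination of the original one.
We show that this can fail if the \textsc{Instance} rule is applied to a state
with a pending alternative. We repair the extraction and prove the repaired
theorem for all proper termination graphs. The proof is a short induction on
the height of the search tree of the cut-free program. The original theorem,
with the original extraction, follows for all proper graphs whose
\textsc{Instance} nodes contain neither pending alternatives nor the empty goal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Most termination techniques for logic programs concern definite programs.
Schneider-Kamp et al.\ \cite{SGSST} made them applicable to programs with cut.
They evaluate a program $\PP$ symbolically on a class of queries, obtain a
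finite \emph{termination graph} $G$, and turn certain paths of $G$ into the
clauses of a definite program $\PP_G$. Their main result \cite[Thm.~3]{SGSST}
states that if $G$ is proper and $\PP_G$ terminates on the corresponding
queries, then $\PP$ terminates on the given ones. The approach was later
developed for real \textsf{Prolog} programs \cite{Thesis}, for dependency
triples \cite{Triples}, and for term rewriting \cite{PPDP}.

The aim of this paper is a simple proof of that result. However, the statement
first has to be corrected, since it is false in the generality in which it was
published.

\begin{example}\label{ex:program}
In the following program, $\F{f}$ has no clauses and thus fails.
\[
\begin{array}{ll@{\qquad\qquad}ll}
(1)& \F{main}(Z) \from \F{p}(Z,X), \F{r}(X). &
(4)& \F{q}(Z,\F{a}) \from {!}, \F{f}.\\
(2)& \F{p}(Z,X) \from \F{q}(Z,X), {!}, \F{f}. &
(5)& \F{q}(Z,\F{c}) \from {!}, \F{f}.\\
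(3)& \F{p}(\F{0},\F{b}). &
(6)& \F{q}(\F{0},X).\\
&&(7)& \F{r}(\F{b}) \from \F{r}(\F{b}).
\end{array}
\]
The query $\F{main}(\F{0})$ does not terminate: $\F{q}(\F{0},X)$ fails by
Clause (4), Clause (3) binds $X$ to $\F{b}$, and $\F{r}(\F{b})$ loops. Yet
Ex.~\ref{ex:counter} gives a proper termination graph $G$ for the ground
queries $\F{main}(t)$ such that $\PP_G$ terminates on the corresponding queries.
\end{example}

We therefore prove two theorems. Thm.~\ref{thm:general} shows soundness for
\emph{all} proper termination graphs, using a repaired extraction.
Thm.~\ref{thm:plain} is the theorem of \cite{SGSST}, with $\PP_G$ unchanged, for
all proper graphs that are \emph{plain}. This means that no \textsc{Instance}
node contains a labeled goal (a pending alternative) or the empty goal. All
graphs displayed in \cite{SGSST} are plain. We use the definitions of
\cite{SGSST}, but none of its results.

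The argument outlined in \cite{SGSST} first establishes soundness of each
abstract rule. It then relates infinite derivations to infinite traversals of
the graph and simulates these in $\PP_G$. For this, the substitutions that
survive backtracking are recovered from the numbering of the cut scopes. (The
details are deferred to \cite{Report}. We did not have access to the proofs in
\cite{Report,Thesis,Triples,PPDP}, so our comparison refers to this outline.)
We avoid this simulation by two means. First, every goal carries the clause
under construction with it, so that backtracking restores the right clause
automatically. Second, we prove termination and correctness of the answers
together, by induction on the height of the search tree of the cut-free program.
Thus we inspect each rule once, use only single instances of the extracted
clauses, and never follow an infinite derivation. The numbering of scopes
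matters only in a final syntactic comparison with $\PP_G$.

These ingredients have well-known origins. Clauses built along a derivation are
the \emph{resultants} of partial deduction \cite{LS}, and goals carrying their
own candidate answers occur in the semantics of \cite{Linear}. Obtaining a level
mapping and a model from finite search trees is due to Apt and Pedreschi
\cite{AP}. Our invariant resembles the call and success assertions of
\cite{DM,BC}, which are applied to programs with cut in \cite{Drabent}.

Sect.~\ref{sec:concrete} and~\ref{sec:abstract} present the concrete and the
abstract rules. Sect.~\ref{sec:sound} contains the soundness proof.
Sect.~\ref{sec:paths} transfers it to $\PP_G$ and completes the counterexample.

\section{Concrete Derivations}\label{sec:concrete}

A program $\PP$ is a finite sequence of clauses $c_i = H_i \from B_i$, whose
bodies may contain the cut. Clauses are renamed apart whenever they are used.
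Cuts occur neither inside terms nor in the range of substitutions. We write
$\VV(t)$ for the variables of $t$, $\sigma|_W$ for the restriction of $\sigma$
to $W$, and $\sigma\theta$ for ``first $\sigma$, then $\theta$''.

A \emph{goal} is a sequence of terms and cuts $\cut{m}$ with $m \in \mathbb{N}$,
and $\Box$ is the empty goal. A \emph{labeled} goal $Q^i_m$ is a goal that waits
to be resolved with $c_i$. A \emph{state} is a sequence of goals (labeled or
not) and \emph{marks} $\mk{m}$, and $\varepsilon$ is the empty state. Let
$S{\downarrow}m$ be the suffix of $S$ that starts with the first $\mk{m}$, or
$\varepsilon$ if there is none.

\begin{definition}[Concrete Rules \cite{SGSST}]\label{def:concrete}
\[
\begin{array}{l@{\quad}rcl@{\quad}l}
\textsc{Suc} & \Box \mid S &\to& S\\
\textsc{Fail} & \mk{m} \mid S &\to& S\\
\textsc{Cut} & \cut{m},Q \mid S &\to& Q \mid S{\downarrow}m\\
\textsc{Case} & t,Q \mid S &\to&
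  \multicolumn{2}{l}{(t,Q)^{i_1}_m \mid \ldots \mid (t,Q)^{i_k}_m \mid \mk{m} \mid S}\\
\textsc{Eval} & (t,Q)^i_m \mid S &\to& (B_i[{!}/\cut{m}],Q)\theta \mid S &
  \text{if } \theta = \mathit{mgu}(t,H_i)\\
\textsc{Backtrack} & (t,Q)^i_m \mid S &\to& S &
  \text{if $t$ and $H_i$ do not unify}
\end{array}
\]
In \textsc{Case}, $t$ is not a cut or a variable, $m$ is new, and
$i_1 < \ldots < i_k$ are the indices of the clauses for the predicate of $t$.
\end{definition}

Every state has a unique maximal derivation, up to renaming the marks and the
variables of each goal. The state \emph{terminates} if this derivation is
finite. It then ends in $\varepsilon$ or gets stuck at a goal that starts with a
variable. Each goal in the derivation descends from a goal of the initial state.
Its \emph{substitution} is the composition of the mgu's along this line of
descent. The substitutions of the goals removed by \textsc{Suc} are the
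\emph{answers} of the initial state.

We now let every goal carry a definite clause $A \from I$, called its
\emph{tag}. Tags do not influence the derivation and are treated as a part of
their goal: \textsc{Case} copies the tag, \textsc{Cut} keeps it, and
\textsc{Eval} applies $\theta$ to it. The tags of the goals removed by
\textsc{Suc} are the \emph{outputs}. So every output has the form $C\theta$ for
an initial tag $C$ and an answer $\theta$.

Let $M$ be a set of atoms that is closed under instantiation. (It will be chosen
in Sect.~\ref{sec:sound}.) A tagged state is \emph{good} if it terminates and
the heads of all its outputs are in $M$. To compose good states, we need two
notions from \cite{SGSST}. The set $AC(S)$ of \emph{active cuts} contains $m$ if
$S$ contains $\cut{m}$, or a goal $Q^i_m$ where $B_i$ has a cut. The set $AM(S)$
of \emph{active marks} contains $m$ if $\mk{m}$ occurs in $S$ at a position
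other than the first or last.

\begin{lemma}[Composition]\label{lem:comp}\leavevmode
\begin{itemize}
\item[(a)] If $S$ and $S'$ are good and $AC(S) \cap AM(S') = \varnothing$, then
$S \mid S'$ is good.
\item[(b)] Let $t$ terminate, and let $Q\theta$ with tag $C\theta$ be good for
every answer $\theta$ of $t$. Then $t,Q$ with tag $C$ is good.
\end{itemize}
\end{lemma}

\begin{proof}
We choose all new marks and variables outside $S'$, $Q$, and $C$.

(a) In the derivation of $S \mid S'$, the left part performs the steps of $S$.
The right part only changes if a cut $\cut{m}$ finds no $\mk{m}$ on the left, in
which case ${\downarrow}m$ is applied to it. Such an $m$ is in $AC(S)$ or new,
so $m \notin AM(S')$. Hence the right part is always $S'$, a single mark, or
$\varepsilon$, and these states are good. When the derivation of $S$ ends, the
whole derivation is stuck or continues with the right part.

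(b) For a state $U$ in the finite derivation of $t$, let $U^Q$ result from
appending $Q\theta$ to each goal and tagging it with $C\theta$, where $\theta$
is the substitution of that goal. We show that $U^Q$ is good, going backwards
through the derivation. If $U$ is empty or stuck, then so is $U^Q$. If
$U \to U_1$ is not a \textsc{Suc} step, then $U^Q \to U_1^Q$ by the same rule.
If $U = \Box \mid U_1$, then $U^Q = Q\theta \mid U_1^Q$ for an answer $\theta$.
Here (a) applies, since no mark of $U_1$ occurs in $Q$.
\end{proof}

\section{Abstract Derivations and Termination Graphs}\label{sec:abstract}

An \emph{abstract state} $S;(\GG,\UU)$ consists of a state $S$ over
\emph{abstract variables}, a set $\GG$ of abstract variables, and a set $\UU$ of
pairs of terms. A \emph{concretization} $\gamma$ replaces the abstract variables
by terms over ordinary variables, such that $T\gamma$ is ground for all
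$T \in \GG$ and $s\gamma$ does not unify with $s'\gamma$ for any
$(s,s') \in \UU$.

Ordinary variables enter an abstract state only through clause heads that are
stored in $\UU$. Like the variables of a clause, they are local. So
concretizations, and the substitution of the \textsc{Instance} rule below, just
rename ordinary variables apart from all other terms. This is also how $\UU$ is
read in \cite[Ex.~7]{SGSST}.

\begin{definition}[Abstract Rules \cite{SGSST}]\label{def:abstract}
\textsc{Suc}, \textsc{Fail}, \textsc{Cut}, \textsc{Case}, and \textsc{Backtrack}
act as in Def.~\ref{def:concrete} and keep $(\GG,\UU)$. Here, \textsc{Case}
chooses a mark above all earlier ones, and \textsc{Backtrack} requires that no
concretization makes $t$ unify with $H_i$. There are four further rules.
\begin{itemize}
\item \textsc{Eval} gives $(t,Q)^i_m \mid S;(\GG,\UU)$ the two children
\[
(B_i[{!}/\cut{m}],Q)\sigma \mid S\sigma|_\GG;\;(\VV(\GG\sigma),\,\UU\sigma|_\GG)
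\qquad\text{and}\qquad
S;\;(\GG,\,\UU \cup \{(t,H_i)\}).
\]
Here, $\sigma$ is an mgu of $t$ and $H_i$, followed by a renaming of all
variables to fresh abstract variables.

\item \textsc{Parallel} gives $S \mid S';(\GG,\UU)$ the children $S;(\GG,\UU)$
and $S';(\GG,\UU)$, provided that $AC(S) \cap AM(S') = \varnothing$.

\item \textsc{Split} gives $t,Q;(\GG,\UU)$ the children $t;(\GG,\UU)$ and
$Q\mu;(\GG',\UU\mu)$, where $\mu$ renames all variables outside $\GG$ to fresh
abstract variables. The set $\GG'$ extends $\GG$ by means of a sound groundness
analysis. So each added variable is $X\mu$ for some $X \in \VV(t)$ such that
$X\gamma\theta$ is ground for all concretizations $\gamma$ and all answers
$\theta$ of $t\gamma$.

\item \textsc{Instance} gives $S'\mu;(\GG,\UU)$ the child $S';(\GG',\UU')$,
provided that $\VV(\GG'\mu) \subseteq \GG$ and $\UU'\mu \subseteq \UU$.
\end{itemize}
\end{definition}

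Thus, if $\gamma$ is a concretization of an \textsc{Instance} node, then
$\mu\gamma$ is a concretization of its child, and both yield the same concrete
state. In an \textsc{Eval} or \textsc{Split} step, we call the variables that
are already in use \emph{old}. This includes the variables of $c_i$ and of all
tags. The \emph{fresh} variables are distinct from them.

As in \cite{SGSST}, a child may be simplified by forgetting parts of
$(\GG,\UU)$ and by dropping marks at either end of its state. We do this
tacitly. Forgetting only adds concretizations, and if $S$ is good, then so are
$\mk{m} \mid S$ and $S \mid \mk{m}$ by Lemma~\ref{lem:comp}(a).

\begin{definition}[Proper Termination Graph \cite{SGSST}]
A \emph{proper termination graph} $G$ for $\PP$ is a finite graph built by
Def.~\ref{def:abstract}, in which all leaves have the state $\varepsilon$ and no
cycle consists of \textsc{Instance} edges only. An \textsc{Instance} edge leads
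to an existing or a new node, and all other edges lead to new nodes. The root
has the form $p(T_1,\ldots,T_r);(\GG_0,\varnothing)$. It \emph{represents} the
queries $p(t_1,\ldots,t_r)$ where $t_i$ is ground whenever $T_i \in \GG_0$.
\end{definition}

\section{From Termination Graphs to Logic Programs}\label{sec:sound}

Fix a proper termination graph $G$ and let $S_n$ be the state of the node $n$.
The \emph{call nodes} are the root, both ends of all \textsc{Instance} edges,
and the left children of \textsc{Split} nodes. Each call node $n$ gets an atom
$\Ren(n)$ with the same variables as $S_n$. If $n$ is an \textsc{Instance} node
with child $n'$ and substitution $\mu$, then $\Ren(n) = \Ren(n')\mu$. Otherwise,
$\Ren(n) = p_n(\VV(S_n))$ for a new predicate $p_n$. The set $\QQ_G$ consists of
the atoms $\Ren(n)\gamma$ where $n$ is the root and $\gamma$ is a concretization
of it.

A \emph{segment} is a path $n_1 \ldots n_k$ with $k \geq 1$, where $n_1$ is a
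call node but no \textsc{Instance} node, and none of $n_2,\ldots,n_{k-1}$ is a
call node. It is \emph{closed} if $k > 1$ and $n_k$ is a call node, and
\emph{open} otherwise. Extending an open segment by an edge yields a segment.
Segments contain no \textsc{Instance} edges, so there are only finitely many.

\begin{definition}[Resultants]\label{def:resultants}
For a segment $\pi = n_1 \ldots n_k$, let $S_\pi$ be the state of $n_k$ with the
following tags. In $n_1$, every goal has the tag $\Ren(n_1) \from \Box$. Along
$\pi$, tags are treated as parts of their goals. In particular, on the left edge
of \textsc{Eval}, the first tag receives $\sigma$ and the others receive
$\sigma|_\GG$. At a \textsc{Split} node with tag $C$, the left child $l$ gets
the tag $C$ and the right child gets $(C,\Ren(l))\mu$. Here, ``$C,A$'' is the
clause $C$ with $A$ appended to its body. The \emph{resultants} of $G$ are
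\begin{itemize}
\item the clauses $C,\Ren(n_k)$, where $\pi$ is closed and $C$ is a tag in
$S_\pi$, and
\item the first tag of $S_\pi$, where $\pi$ is open and ends in a \textsc{Suc}
node.
\end{itemize}
A finite definite program \emph{covers} $G$ if each resultant is an instance of
one of its clauses.
\end{definition}

The set $\RR_G$ of all resultants is our repaired extraction. It covers $G$ by
definition. From now on, let $\RR$ be any program that covers $G$. As usual,
$\RR$ \emph{terminates} for a query if its SLD tree under the leftmost selection
rule is finite.

Let $M$ be the least set of (possibly non-ground) atoms such that $A \in M$
whenever $A \from I$ is an instance of a clause of $\RR$ and $I \subseteq M$.
This set is closed under instantiation. We write $Q \Rightarrow Q'$ if $Q$ has
an instance $A,Q_0$ and $Q' = I,Q_0$ for an instance $A \from I$ of a clause of
$\RR$. The \emph{height} $h(A) \in \mathbb{N} \cup \{\infty\}$ is the supremum
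of the lengths of the $\Rightarrow$-sequences starting in $A$. Clearly,
$h(A\theta) \leq h(A)$.

\begin{lemma}[Heights, cf.\ \cite{AP}]\label{lem:height}\leavevmode
\begin{itemize}
\item[(a)] If $\RR$ terminates for $A$, then $h(A)$ is finite.
\item[(b)] If $A \from I,A'$ is an instance of a clause of $\RR$ and
$I \subseteq M$, then $h(A) \geq h(A') + 1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $Q \Rightarrow Q'$ and let $Q$ be an instance of $\widehat{Q}$. Then the
first atom of $\widehat{Q}$ can be resolved with the same clause. As the unifier
is most general, $Q'$ is an instance of the resolvent. So $h(A)$ is at most the
height of the SLD tree of $A$.

(b) By induction on the definition of $M$, we have $A_0,Q \Rightarrow^+ Q$ for
all $A_0 \in M$ and all $Q$. Hence, $A \Rightarrow I,A' \Rightarrow^* A'$.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}[Termination and Answers of Call Nodes]\label{lem:main}
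Let $\gamma$ be a concretization of a call node $n$ such that $h(\Ren(n)\gamma)$
is finite. Then $S_n\gamma$ terminates, and $\Ren(n)\gamma\theta \in M$ for each
of its answers $\theta$.
\end{lemma}

\begin{proof}
We use induction on $N = h(\Ren(n)\gamma)$. Following an \textsc{Instance} edge
and replacing $\gamma$ by $\mu\gamma$ changes neither $S_n\gamma$ nor
$\Ren(n)\gamma$. As these edges form no cycle, we may assume that $n$ is not an
\textsc{Instance} node.

Call a tag $A \from I$ \emph{admissible} if $h(A) \leq N$ and $I \subseteq M$.
Instances of admissible tags are admissible. The lemma is the case $\pi = n$ of
the following claim.
\begin{quote}
\emph{Let $\pi$ be a segment and $\gamma$ a concretization of its last node $v$.
If all tags of $S_\pi\gamma$ are admissible, then $S_\pi\gamma$ is good.}
\end{quote}
States without goals are good, which settles the leaves. So assume that $S_v$
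contains a goal.

\smallskip\noindent
\emph{Closed segments.} Let $A' = \Ren(v)\gamma$. For each tag $A \from I$ of
$S_\pi\gamma$, the clause $A \from I,A'$ is an instance of a resultant and thus
of a clause of $\RR$. Hence $h(A') < N$ by Lemma~\ref{lem:height}(b), and the
induction hypothesis yields:
\[
S_v\gamma \text{ terminates, and } \Ren(v)\gamma\theta \in M
\text{ for each of its answers } \theta. \tag{$*$}
\]
Every output of $S_\pi\gamma$ is $(A \from I)\theta$ for such a tag and such an
answer. As $I\theta \subseteq M$ and $A'\theta \in M$, we get $A\theta \in M$.

\smallskip\noindent
\emph{Open segments.} Since there are finitely many segments, we may assume the
claim for $\pi v'$, for all children $v'$ of $v$. We distinguish the rule
applied to $v$.

\smallskip
\textsc{Suc}, \textsc{Fail}, \textsc{Cut}, \textsc{Case}, \textsc{Backtrack}.
The concrete rule of the same name gives $S_\pi\gamma \to S_{\pi v'}\gamma$. No
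new tags arise, so the latter state is good. Only \textsc{Suc} has an output.
This output is an instance of a resultant and its body lies in $M$, so its head
is in $M$.

\smallskip
\textsc{Eval}. If $t\gamma$ and $H_i\gamma$ do not unify, then $\gamma$ is a
concretization of the right child and we argue as for \textsc{Backtrack}.
Otherwise, let $\theta$ be their mgu. Since $\gamma\theta$ unifies $t$ and
$H_i$, there is a $\gamma'$ with $\sigma\gamma' = \gamma\theta$ on the old
variables. This constrains $\gamma'$ only on fresh variables, so we let it agree
with $\gamma$ on the old ones. For $T \in \GG$, the term $T\gamma$ is ground and
thus $T\sigma\gamma' = T\gamma$. So on the old variables we have
\[
\sigma\gamma' = \gamma\theta \qquad\text{and}\qquad \sigma|_\GG\,\gamma' = \gamma .
\]
By the second equation, $\gamma'$ is a concretization of the left child $v'$. By
both equations, the concrete \textsc{Eval} rule gives
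$S_\pi\gamma \to S_{\pi v'}\gamma'$. This step only instantiates a tag, so the
latter state is good.

\smallskip
\textsc{Parallel}. Both parts of $S_\pi\gamma$ are good, and $\gamma$ does not
affect cuts or marks. So Lemma~\ref{lem:comp}(a) applies.

\smallskip
\textsc{Split}. Let $S_\pi$ be the goal $t,Q$ with tag $C$, and let $l$ and $v'$
be the children of $v$. The segment $\pi l$ is closed and has the same tag. So
by $(*)$, $t\gamma$ terminates and $\Ren(l)\gamma\theta \in M$ for each of its
answers $\theta$. Given such a $\theta$, let $\gamma'$ map $X\mu$ to
$X\gamma\theta$ for all old $X \notin \GG$ and agree with $\gamma$ elsewhere. As
$\gamma$ is ground on $\GG$, we have $\mu\gamma' = \gamma\theta$ on all old
variables. Now $\gamma'$ is a concretization of $v'$: it is ground on $\GG'$,
and the pairs in $\UU\mu\gamma' = \UU\gamma\theta$ are instances of
non-unifiable pairs. The state $S_{\pi v'}\gamma'$ is $Q\gamma\theta$ with the
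admissible tag $(C,\Ren(l))\gamma\theta$, so it is good. Goodness only depends
on the heads of tags, so $Q\gamma\theta$ is also good with the tag
$C\gamma\theta$. By Lemma~\ref{lem:comp}(b), $S_\pi\gamma$ is good.
\end{proof}

\begin{theorem}[Soundness for All Proper Graphs]\label{thm:general}
Let $G$ be a proper termination graph for $\PP$, and let $\RR$ be $\RR_G$ or any
other program that covers $G$. If $\RR$ terminates for all queries in $\QQ_G$,
then all queries represented by the root of $G$ terminate w.r.t.\ $\PP$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:height}(a), Lemma~\ref{lem:main} applies to every
concretization of the root.
\end{proof}

\section{From Resultants to Clause Paths}\label{sec:paths}

It remains to compare the resultants with the program $\PP_G$ of \cite{SGSST}.
This comparison is purely syntactic.

\begin{definition}[Plain Graph]
A termination graph is \emph{plain} if no \textsc{Instance} node contains a
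labeled goal or the goal $\Box$.
\end{definition}

In a plain graph, and also in Ex.~\ref{ex:counter} below, no call node is a
\textsc{Suc} node. Then the \emph{clause paths} of \cite[Def.~11]{SGSST} are
exactly the closed segments and the open segments that end in a \textsc{Suc}
node. In \cite[Def.~12]{SGSST}, the head and the intermediate atoms of the
clause for a path are all instantiated by the same backward recursion, which has
a parameter $d \in \mathbb{N} \cup \{\infty\}$. If we collect these atoms in one
clause $D_{\pi,d}$, that definition reads as follows.

\begin{definition}[The Program $\PP_G$ \cite{SGSST}]\label{def:PG}
Let $D_{n_1,d}$ be $\Ren(n_1) \from \Box$. If $\pi$ ends in $v$, let
\[
D_{\pi v',d} =
\begin{cases}
(D_{\pi,d},\Ren(l))\,\bar\mu &
  \text{if $v$ is a \textsc{Split} node with left child $l$ and right child $v'$,}\\
D_{\pi,m}\,\bar\sigma &
  \text{if $v$ is an \textsc{Eval} node with left child $v'$ and $d > m$,}\\
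D_{\pi,d}\,\bar\sigma|_\GG &
  \text{if $v$ is an \textsc{Eval} node with left child $v'$ and $d \leq m$,}\\
D_{\pi,d} & \text{otherwise.}
\end{cases}
\]
Here, $m$ is the mark of the evaluated goal $(t,Q)^i_m$, and
$\bar\sigma = \sigma|_{\VV(t)}$ and $\bar\mu = \mu|_{\VV(t,Q)}$ are the edge
labels. For a clause path $\pi$ ending in $v$, $\Clause(\pi)$ is
$D_{\pi,\infty},\Ren(v)$ if $\pi$ is closed, and $D_{\pi,\infty}$ otherwise. The
program $\PP_G$ consists of these clauses.
\end{definition}

Let the \emph{level} of a labeled goal $Q^i_m$ be $m$, and let unlabeled goals
have level $\infty$. The following proof shows that $D_{\pi,d}$ simply computes
a generalization of the tag of the goals of level $d$.

\begin{lemma}[Covering]\label{lem:cover}
If $G$ is plain, then $\PP_G$ covers $G$.
\end{lemma}

\begin{proof}
In every node, only the first element can be an unlabeled goal, and the levels
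do not increase from left to right. Indeed, every rule preserves this, since
\textsc{Case} chooses a mark above all earlier ones. We prove by induction on
the segment $\pi$:
\begin{quote}
\emph{If a goal $e$ of $S_\pi$ has level $d$ and tag $C$, then
$C = D_{\pi,d}\,\eta$ for some $\eta$ that fixes $\VV(e) \cup \GG$, where $\GG$
belongs to the last node of $\pi$.}
\end{quote}
For one node, $\eta$ is the identity. Now let the goal $e'$ of $S_{\pi v'}$ stem
from the goal $e$ of $S_\pi$. \textsc{Case} may change the level from $\infty$
to $m$, but $D_{\pi,m} = D_{\pi,\infty}$ because $m$ exceeds all marks on $\pi$.
So $\eta$ can be kept, except in three situations. In each of them, $e$ and its
tag receive a substitution $\tau$, whereas $D_{\pi,d}$ receives a restriction
$\bar\tau$ of $\tau$ to variables from $\VV(e) \cup \GG$:
\begin{itemize}
\item $e$ is the first goal on a left \textsc{Eval} edge. Then $d = m$, the
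level of $e'$ is $\infty > m$, and $\tau = \sigma$.
\item $e$ is another goal on such an edge. Then $e$ and $e'$ have level
$d \leq m$, and $\tau = \sigma|_\GG$.
\item The edge is a right \textsc{Split} edge. Then both levels are $\infty$ and
$\tau = \mu$. Both clauses are first extended by $\Ren(l)$, which is fixed by
$\eta$.
\end{itemize}
Let $\eta'$ be $\eta\tau$ on the old variables and the identity on the fresh
ones. Then $X\bar\tau\eta' = X\eta\tau$ for all old $X$. This is immediate if
$\bar\tau$ fixes $X$. Otherwise both sides are $X\tau$, as $X\eta = X$ and
$X\tau$ has only fresh variables. Moreover, every variable of $e'$ or of the new
set $\GG$ is fresh, or lies in $\VV(e) \cup \GG$ and is fixed by $\tau$. So
$\eta'$ fixes it, which completes the induction.

If $\pi$ ends in a \textsc{Suc} node, its resultant is the tag of a goal of
level $\infty$, i.e., $\Clause(\pi)\eta$. If $\pi$ is closed and ends in $v$,
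then by plainness $v$ has at most one goal, and this goal has level $\infty$. It
contains all variables of $\Ren(v)$, so the resultant is again
$\Clause(\pi)\eta$.
\end{proof}

Lemma~\ref{lem:cover} and Thm.~\ref{thm:general} yield the theorem of
\cite{SGSST} for plain graphs.

\begin{theorem}[Soundness of $\PP_G$ for Plain Graphs]\label{thm:plain}
Let $G$ be a plain proper termination graph for $\PP$. If $\PP_G$ terminates for
all queries in $\QQ_G$, then all queries represented by the root of $G$
terminate w.r.t.\ $\PP$.
\end{theorem}

The proof also shows what can go wrong in other graphs. Def.~\ref{def:PG} always
starts with $d = \infty$. If a clause path ends in a labeled goal, the clause
may therefore retain a binding that backtracking has already undone.

\begin{example}[Plainness Cannot Be Omitted]\label{ex:counter}
We build a graph for the program of Ex.~\ref{ex:program}, using the trivial
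groundness analysis. Right children of \textsc{Eval} that we do not mention have
the state $\varepsilon$.

The root \textsc{a} is $\F{main}(T_1);(\{T_1\},\varnothing)$. \textsc{Case} and
\textsc{Eval} with $T_1/T_2$ lead to $\F{p}(T_2,T_3),\F{r}(T_3)$.
\textsc{Split} with $T_3/T_4$ yields the nodes $\textsc{b} = \F{p}(T_2,T_3)$ and
$\textsc{c} = \F{r}(T_4)$. From \textsc{c}, \textsc{Case} and \textsc{Eval} with
$T_4/\F{b}$ lead to $\F{r}(\F{b})$, which gets an \textsc{Instance} edge to
\textsc{c}.

At \textsc{b}, we apply \textsc{Case} and then \textsc{Eval} for Clause (2). The
right child has no concretization, so \textsc{Backtrack} takes it to
$\varepsilon$. The left edge has the label $T_2/T_5,\,T_3/T_6$, and another
\textsc{Case} step gives
\[
E^4_3 \mid E^5_3 \mid E^6_3 \mid \mk{3} \mid \F{p}(T_5,T_3)^3_2;\;
(\{T_5\},\varnothing),
\qquad\text{where } E = (\F{q}(T_5,T_6),\cut{2},\F{f}).
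\]
We apply \textsc{Eval} three times, always continuing with the right child.
\begin{itemize}
\item The left edge for Clause (4) has the label $T_5/T_7,\,T_6/\F{a}$. The cut
$\cut{3}$ and the failure of $\F{f}$ lead to the node
$\textsc{d} = \F{p}(T_7,T_3)^3_2;(\{T_7\},\varnothing)$. From there,
\textsc{Eval} with $T_7/\F{0},\,T_3/\F{b}$ and \textsc{Suc} lead to
$\varepsilon$.
\item The left edge for Clause (5) has the label $T_5/T_8,\,T_6/\F{c}$. In the
same way we reach $\F{p}(T_8,T_3)^3_2$, which gets an \textsc{Instance} edge to
the existing node \textsc{d}.
\item After the left edge for Clause (6), the cut $\cut{2}$ leaves only the goal
$\F{f}$, which leads to $\varepsilon$.
\item The last right child is $\F{p}(T_5,T_3)^3_2$, and its set $\UU$ contains
$(\F{q}(T_5,T_6),\F{q}(\F{0},X))$. So $T_5$ stands for a ground term other than
$\F{0}$, and \textsc{Backtrack} leads to $\varepsilon$. (The \textsc{Backtrack}
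steps in \cite[Ex.~7]{SGSST} use the same inference.)
\end{itemize}
This is a proper termination graph $G$, and $\PP_G$ is
\[
\begin{array}{l@{\qquad\qquad}l}
\F{main}_{\textsc{a}}(T_2) \from \F{p}_{\textsc{b}}(T_2,T_3). &
\F{p}_{\textsc{b}}(T_7,\F{a}) \from \F{p}_{\textsc{d}}(T_7,T_3).\\
\F{main}_{\textsc{a}}(T_2) \from \F{p}_{\textsc{b}}(T_2,T_4), \F{r}_{\textsc{c}}(T_4). &
\F{p}_{\textsc{b}}(T_8,\F{c}) \from \F{p}_{\textsc{d}}(T_8,T_3).\\
\F{r}_{\textsc{c}}(\F{b}) \from \F{r}_{\textsc{c}}(\F{b}). &
\F{p}_{\textsc{d}}(\F{0},\F{b}).
\end{array}
\]
Every query $\F{main}_{\textsc{a}}(t)$ terminates, because $\F{r}_{\textsc{c}}$
is only called with $\F{a}$ or $\F{c}$. But $\F{main}(\F{0})$ does not terminate
w.r.t.\ $\PP$. This refutes \cite[Thm.~3]{SGSST} as stated. In contrast, the
resultant for the path from \textsc{b} to \textsc{d} is
$\F{p}_{\textsc{b}}(T_7,T_3) \from \F{p}_{\textsc{d}}(T_7,T_3)$. So $\RR_G$
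passes on the answer $\F{b}$ and retains the loop.
\end{example}

\begin{remark}\label{rem:ancestor}
One might read \textsc{Instance} more narrowly than \cite[Def.~8]{SGSST} does
and only allow edges from a node $n$ back to an ancestor $n'$. Provided that
\textsc{Parallel} never splits off an empty state, every termination graph is
then plain, so Thm.~\ref{thm:plain} is the entire theorem under this reading.

To see this, write $S_{n'}$ as an optional unlabeled goal $Q$, followed by a
sequence $S$ of labeled goals and marks. The node $n$ has the same labels,
marks, and cuts as $n'$, while \textsc{Case} only creates new marks. So no
element of $S$ is evaluated or removed on the way from $n'$ to $n$. Hence $Q$ is
present and non-empty, and the first goal of $n$ descends from it. Suppose that
$S \neq \varepsilon$. No descendant of $Q$ on this way executes one of the cuts
of $Q$, as it would remain as the only descendant and have too few of these
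cuts. So the first step is \textsc{Case}, which puts a new mark between the
descendants of $Q$ and $S$. While $S$ remains, this mark can only disappear
through a cut of $Q$ or together with all descendants of $Q$. Thus it still
occurs in $n$, a contradiction.
\end{remark}

\section{Conclusions}

Once each goal carries its own clause, soundness of the termination graph method
follows by induction on the height of the cut-free search tree. This proves
soundness of the repaired extraction $\RR_G$ for all proper graphs, and of the
published extraction $\PP_G$ for all plain proper graphs. For arbitrary proper
graphs, $\PP_G$ is unsound. There, one can use $\RR_G$, or check by matching
that a given extracted program covers $G$. Our counterexample concerns the
definitions printed in \cite{SGSST}. We make no claim about the graphs built by
the \textsf{AProVE} implementation or about the transformations of
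\cite{Thesis,Triples,PPDP}.

\end{document}
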